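# Discrete-time Mean-field Linear-quadratic Control with Lagged Gaussian Asset-liability Correlation: Solution and Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Tai and Tian solve a discrete-time mean-field linear-quadratic asset-liability problem by six Riccati equations when the two noises are correlated only within a period. This paper determines how far that solution extends when the liability reacts to asset shocks with a delay. The noises are jointly Gaussian, each is white, their cross-covariance matrix $\Gamma$ is lower triangular, and the weights satisfy the standard definiteness condition. If at each time at most $\ell$ future liability shocks are correlated with past asset shocks, the optimal control is obtained from two Riccati equations and at most $2^\ell$ linear matrix equations per period. Under the Strong Exponential Time Hypothesis, no algorithm improves the base $2$, even for two-dimensional states and stationary noise with one arbitrarily weak lagged correlation. When $\|\Gamma\|=1$, it is #P-hard to find even the first action of a control whose cost is within a factor $2^N$ of the optimum, where $N$ is the horizon. When $\|\Gamma\|<1$ and the initial values are deterministic, a sampling method comes within a factor $1+\varepsilon$ with probability at least $3/4$. Its number of real operations is polynomial in the problem size, $1/\varepsilon$ and $1/(1-\|\Gamma\|)$. Finally, a one-asset example is given in which the optimal first trade encodes a permanent.

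## 1 Introduction

This paper studies a mean-field linear-quadratic (LQ) problem in which a controlled asset tracks an uncontrolled liability under lagged correlation. The term 'lagged' means that a shock to the asset may reach the liability some periods later, as happens with indexed pensions or late-reported claims.

For mean-field LQ theory, Yong [1] solves the continuous-time problem by two Riccati equations, and Elliott et al. [2] treat discrete time. Ni et al. [3] allow indefinite weights. Zhang and Qi [4] characterize solvability and stabilization. In financial applications, Leippold et al. [5] solve a multi-period mean-variance problem with liabilities. Li et al. [6] add a liability equation to the mean-field model and obtain a linear optimal feedback and six Riccati difference equations. In their model the asset noise $w_j$ and the liability noise $v_i$ are correlated only when $i=j$.

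Other forms of dependence have also been studied. Ni et al. [7] solve problems with a delay in the control. Bismut [8] and Hu et al. [9] describe optimal controls under random coefficients by backward stochastic equations. Such equations accommodate general liabilities, but leave conditional expectations to be evaluated. Coppens and Patrinos [10] bound the loss caused by a misestimated covariance, for noise independent over time and with constants depending on the system.

On the computational side, Valiant [11] proves that the permanent is #P-hard. Cifuentes and Parrilo [12] compute permanents in time exponential only in a treewidth. Lokshtanov et al. [13] use the Strong Exponential Time Hypothesis (SETH) [14] to show that dynamic programs of this kind are optimal, and Curticapean and Marx [15] do so for counting perfect matchings. We borrow their idea of carrying an assignment along parallel tracks past the clauses of a formula. Letting one sequential program check the clauses while another checks consistency goes back to Fortune et al. [16]. Our sampling step uses the inner-product estimator of Van den Nest [17]; Lim and Oh [18] apply a similar estimator to generalizations of the permanent.

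The question considered here is whether the finite system of [6] survives a lag. We keep both noises white and Gaussian, keep the asset noise unpredictable, and keep the definiteness condition of [6]. The difficulty is then governed by the *backlog* $\ell$, the largest number of liability shocks that are pending at one time.

- Two Riccati equations and $2^\ell$ linear matrix equations suffice (Theorem 4.1). Under SETH, no method attains a smaller base (Theorem 4.2).
- If the cross-covariance has norm one, the same lower bound holds for controls that are merely within a factor $2^N$ of optimal (Theorem 4.3).
- If the norm is bounded away from one and the initial values are deterministic, there is a polynomial randomized approximation scheme in the real-number model (Theorem 4.4).

The lower bounds hold in fixed dimension and without mean-field terms, so the lag alone causes them. To our knowledge, these results are new.

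Section 2 states the problem and Section 3 collects the tools. Section 4 contains the main results. Section 5 gives a financial example, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Problem Formulation

For $k=0,\dots,N-1$, the system of [6] is

$$
\begin{cases}
x_{k+1}=A_kx_k+\bar A_k\mathbb Ex_k+B_ku_k+\bar B_k\mathbb Eu_k+(C_kx_k+\bar C_k\mathbb Ex_k+D_ku_k+\bar D_k\mathbb Eu_k)w_k,\\
y_{k+1}=F_ky_k+\bar F_k\mathbb Ey_k+(G_ky_k+\bar G_k\mathbb Ey_k)v_k,\\
x_0=\zeta^x,\quad y_0=\zeta^y.
\end{cases}\tag{1}
$$

Here $x_k,y_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, the matrices are deterministic, and $\zeta=(\zeta^x,\zeta^y)$ is square-integrable. We write $\hat A_k=A_k+\bar A_k$, and similarly for the other data. We also write $\tilde\xi=\xi-\mathbb E\xi$ and $|\xi|_Q^2=\xi^\top Q\xi$. The cost functional of [6] then reads

$$
J(u)=\sum_{k=0}^{N}\Big(\mathbb E|\tilde x_k-\tilde y_k|^2_{Q_k}+|\mathbb E(x_k-y_k)|^2_{\hat Q_k}\Big)+\sum_{k=0}^{N-1}\Big(\mathbb E|\tilde u_k|^2_{R_k}+|\mathbb Eu_k|^2_{\hat R_k}\Big).\tag{2}
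$$

Throughout we assume

$$
Q_k,\hat Q_k\ge0,\qquad R_k,\hat R_k>0.\tag{3}
$$

The noise $(w,v)\in\mathbb R^N\times\mathbb R^N$ is a centred Gaussian vector independent of $\zeta$, with

$$
\mathbb Eww^\top=\mathbb Evv^\top=I,\qquad \mathbb Evw^\top=\Gamma=(\gamma_{ij}),\qquad \gamma_{ij}=0\ \text{ for } i<j.\tag{4}
$$

Such a vector exists exactly when the spectral norm satisfies $\|\Gamma\|\le1$. The Gaussian case of [6] is $\Gamma=\rho I$.

Let $\mathcal F_k=\sigma(\zeta,w_j,v_j:j<k)$ and $\mathbb E_k=\mathbb E[\,\cdot\,|\mathcal F_k]$. By (4), $w_k$ is independent of $\mathcal F_k$. A control is admissible if each $u_k$ is square-integrable and $\mathcal F_k$-measurable. Thus $u_k$ is chosen before $(w_k,v_k)$ is seen, as in the calculations of [6].

**Problem (MF-Lag).** *Under (3) and (4), find an admissible $u^*$ attaining $V=\inf_uJ(u)$.*

A *randomized* control may also depend on an independent random seed. The expectations in (1) and (2) then include the seed.

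## 3 Preliminaries

**Definition 3.1.** The set of shocks pending at time $k$, and the backlog, are

$$
I_k=\{i\ge k:\gamma_{ij}\ne0\text{ for some }j<k\},\qquad \ell=\max_k|I_k|.
$$

The backlog is at most the largest lag $i-j$ with $\gamma_{ij}\neq0$. It is zero in [6].

Two of the six equations of [6] do not involve the liability. Starting from $S_N=Q_N$ and $T_N=\hat Q_N$, they can be written as

$$
\begin{cases}
S_k=Q_k+L_k^\top R_kL_k+\mathcal A_k^\top S_{k+1}\mathcal A_k+\mathcal C_k^\top S_{k+1}\mathcal C_k,\\
T_k=\hat Q_k+\hat L_k^\top\hat R_k\hat L_k+\hat{\mathcal A}_k^\top T_{k+1}\hat{\mathcal A}_k+\hat{\mathcal C}_k^\top S_{k+1}\hat{\mathcal C}_k,
\end{cases}\tag{5}
$$

with

$$
\begin{aligned}
W_k&=R_k+B_k^\top S_{k+1}B_k+D_k^\top S_{k+1}D_k,& L_k&=-W_k^{-1}(B_k^\top S_{k+1}A_k+D_k^\top S_{k+1}C_k),\\
\hat W_k&=\hat R_k+\hat B_k^\top T_{k+1}\hat B_k+\hat D_k^\top S_{k+1}\hat D_k,& \hat L_k&=-\hat W_k^{-1}(\hat B_k^\top T_{k+1}\hat A_k+\hat D_k^\top S_{k+1}\hat C_k),\\
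\mathcal A_k&=A_k+B_kL_k,\quad \mathcal C_k=C_k+D_kL_k,& \hat{\mathcal A}_k&=\hat A_k+\hat B_k\hat L_k,\quad\hat{\mathcal C}_k=\hat C_k+\hat D_k\hat L_k.
\end{aligned}
$$

By induction, $S_k,T_k\ge0$ and $W_k,\hat W_k>0$. Admissible controls correspond one-to-one to adapted square-integrable processes $e$ through

$$
u_k=L_k\tilde x_k+\hat L_k\mathbb Ex_k+e_k.\tag{6}
$$

In these terms,

$$
\begin{cases}
\mathbb Ex_{k+1}=\hat{\mathcal A}_k\mathbb Ex_k+\hat B_k\mathbb Ee_k,\\
\tilde x_{k+1}=\mathcal A_k\tilde x_k+B_k\tilde e_k+(\mathcal C_k\tilde x_k+D_k\tilde e_k+\hat{\mathcal C}_k\mathbb Ex_k+\hat D_k\mathbb Ee_k)w_k.
\end{cases}\tag{7}
$$

Starting from $\eta_N=-Q_Ny_N$ and $\pi_N=-\hat Q_N\mathbb Ey_N$, define

$$
\begin{cases}
a_k=\mathbb E_k\eta_{k+1},\qquad b_k=\mathbb E_k[w_k\eta_{k+1}],\\
\eta_k=-Q_ky_k+\mathcal A_k^\top a_k+\mathcal C_k^\top b_k,\\
\pi_k=-\hat Q_k\mathbb Ey_k+\hat{\mathcal A}_k^\top\pi_{k+1}+\hat{\mathcal C}_k^\top\mathbb Eb_k,\\
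e_k^*=-W_k^{-1}(B_k^\top\tilde a_k+D_k^\top\tilde b_k)-\hat W_k^{-1}(\hat B_k^\top\pi_{k+1}+\hat D_k^\top\mathbb Eb_k).
\end{cases}\tag{8}
$$

The next statement is the usual completion of the square.

**Proposition 3.1.** *Every admissible control satisfies*

$$
J(u)=V+\sum_{k=0}^{N-1}\Big(\mathbb E|\tilde e_k-\tilde e_k^*|^2_{W_k}+|\mathbb Ee_k-\mathbb Ee_k^*|^2_{\hat W_k}\Big).\tag{9}
$$

*Hence $e=e^*$ gives the unique optimal control. The same holds for any larger filtration in which $w_k$ is independent of the $k$-th $\sigma$-algebra, and for any adapted square-integrable process in place of $y$.*

*Proof.* The variables in (8) are square-integrable by the conditional Cauchy–Schwarz inequality. Let $J_k$ be the part of (2) with index $k$, and put

$$
\phi_k=\mathbb E|\tilde x_k|^2_{S_k}+|\mathbb Ex_k|^2_{T_k}+2\mathbb E[\eta_k^\top\tilde x_k]+2\pi_k^\top\mathbb Ex_k.
$$

Substitute (6) and (7) into $J_k+\phi_{k+1}-\phi_k$. The terms involving $x_k$ but not $e_k$ cancel by (5) and (8). The terms involving both cancel by the definitions of $L_k$ and $\hat L_k$. Up to a constant independent of $u$, what remains is

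$$
\mathbb E|\tilde e_k|^2_{W_k}+2\mathbb E\big[\tilde e_k^\top(B_k^\top a_k+D_k^\top b_k)\big]+|\mathbb Ee_k|^2_{\hat W_k}+2(\mathbb Ee_k)^\top(\hat B_k^\top\pi_{k+1}+\hat D_k^\top\mathbb Eb_k).
$$

Neither $\phi_0$ nor $J_N-\phi_N$ depends on $u$. Summing over $k$ and completing the squares gives (9). $\square$

An independent seed does not change (8), so randomization does not lower $V$.

For an index set $U$, write $v_U=\prod_{i\in U}v_i$ and $w_U=\prod_{j\in U}w_j$. Isserlis' formula [19] expresses a centred Gaussian moment as a sum, over all pairings, of products of covariances. Under (4) it gives

$$
\mathbb E[v_Uw_{U'}]=\operatorname{per}\Gamma_{U,U'}\ \text{ if }|U|=|U'|,\qquad \mathbb E[v_Uw_{U'}]=0\ \text{ otherwise},\tag{10}
$$

where $\operatorname{per}\Gamma_{U,U'}$ is the permanent of the indicated submatrix.

For a formula $\varphi$ in conjunctive normal form (CNF), $\#\varphi$ denotes the number of satisfying assignments. Computing $\#\varphi$ and computing the permanent of a 0–1 matrix are #P-hard [11]. SETH [14] asserts that for each $\delta>0$ there is a $q$ such that satisfiability of $q$-CNF formulas in $\nu$ variables cannot be decided in time $O((2-\delta)^\nu)$. Below, *time* refers to a Turing machine whose input consists of rational data and deterministic rational initial values, of total bit length $\mathsf s$.

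## 4 Closed-loop Optimal Control and Its Complexity

We first solve Problem (MF-Lag). We then show that, under SETH, the exponential rate of this solution cannot be improved. Finally, we show how the obstruction can be avoided when $\|\Gamma\|<1$.

### 4.1 Optimal Control via Riccati Equations

Put

$$
\mathbf y_k=\begin{pmatrix}y_k\\ \mathbb Ey_k\end{pmatrix},\qquad
\mathsf F_k=\begin{pmatrix}F_k&\bar F_k\\0&\hat F_k\end{pmatrix},\qquad
\mathsf G_k=\begin{pmatrix}G_k&\bar G_k\\0&0\end{pmatrix}.
$$

Then $\mathbf y_{k+1}=(\mathsf F_k+v_k\mathsf G_k)\mathbf y_k$. We define $n\times2n$ matrices $P_k(U)$, which are zero unless $U\subseteq I_k$, starting from $P_N(\emptyset)=-(Q_N\ \ 0)$. For $U\subseteq\{k,\dots,N-1\}$, let

$$
M_k(U)=\begin{cases}P_{k+1}(U)\mathsf F_k,&k\notin U,\\ P_{k+1}(U\setminus\{k\})\mathsf G_k,&k\in U,\end{cases}
\qquad M_k'(U)=\sum_{i\ge k,\ i\notin U}\gamma_{ik}M_k(U\cup\{i\}),
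$$

and set

$$
P_k(U)=-\mathbf 1_{\{U=\emptyset\}}(Q_k\ \ 0)+\mathcal A_k^\top M_k(U)+\mathcal C_k^\top M_k'(U),\qquad U\subseteq I_k.\tag{11}
$$

Finally, let $h_k(U)=\mathbb E_kv_U$.

**Theorem 4.1.** *The optimal control for Problem (MF-Lag) is (6) with $e=e^*$ from (8), where*

$$
a_k=\sum_{U\subseteq I_k}h_k(U)M_k(U)\mathbf y_k,\qquad b_k=\sum_{U\subseteq I_k}h_k(U)M_k'(U)\mathbf y_k,\tag{12}
$$

*and $\mathbb Ea_k=M_k(\emptyset)\mathbb E\mathbf y_k$, $\mathbb Eb_k=M_k'(\emptyset)\mathbb E\mathbf y_k$.*

*Given $\mathbb E\zeta$, this control can be evaluated along any realization with $2^\ell(N+n+m)^{O(1)}$ arithmetic operations. For rational input with deterministic initial values, $u_0^*$ can be computed to within $2^{-p}$ in time $2^\ell(\mathsf s+p)^{O(1)}$.*

*Proof.* See the Appendix.

**Remark 4.1.** If $\Gamma=\rho I$, only $U=\emptyset$ occurs, and the first block of (11) is the transposed equation for $S_k^{xy}$ in [6]. In general the gain on the liability is a polynomial of degree at most $\ell$ in the forecasts $\mathbb E_kv_i$, $i\in I_k$.

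### 4.2 Lower Bounds via Satisfiability

One might hope that the $2^\ell$ equations can be compressed, at least when the noise is stationary and close to that of [6]. Consider

$$
\gamma_{kk}=\rho,\qquad \gamma_{k+\ell,k}=\sigma,\qquad \gamma_{ij}=0\ \text{ otherwise}.\tag{13}
$$

For $\sigma\ne0$ and $N\ge2\ell$, its backlog is $\ell$.

**Theorem 4.2.** *Fix nonzero rationals $\rho,\sigma$ with $|\rho|+|\sigma|\le1$. From a CNF formula $\varphi$ in $\nu$ variables, one can construct in polynomial time a rational $c_\varphi>0$ and an instance of Problem (MF-Lag) such that*

$$
u_0^*=\#\varphi/c_\varphi .
$$

*The instance has noise (13) with $\ell=\nu+1$, dimensions $n=2$ and $m=1$, deterministic initial values, and no mean-field terms.*

*Consequently, computing $u_0^*$ to within $2^{-p}$, with $p$ given in unary, is #P-hard on this class. Under SETH, it cannot be done in time $(2-\delta)^\ell(\mathsf s+p)^{O(1)}$ for any $\delta>0$.*

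*Proof.* See the Appendix.

This theorem concerns high accuracy, whereas a manager only needs a small cost. When the liability repeats asset shocks exactly, even a very poor cost guarantee is equally hard to obtain.

**Theorem 4.3.** *From a CNF formula $\varphi$ in $\nu$ variables, one can construct in polynomial time an instance of Problem (MF-Lag) with the following properties.*

*(i) $n=4$, $m=3$, $\|\Gamma\|=1$ and $\ell\le\nu$. The initial values are deterministic and there are no mean-field terms.*

*(ii) $R_k=I$, $Q_N=I$, $Q_k=0$ for $k<N$, and all entries of the data lie in $\{-1,0,1,2\}$.*

*(iii) For every admissible or randomized control with $J(u)\le2^NV$, the first coordinate of $u_0$ satisfies*

$$
\mathbb E(u_0^1-\#\varphi)^2\le1/16.
$$

*Consequently, finding the first action of an admissible control with $J(u)\le2^NV$ is #P-hard. Under SETH, it cannot be done in time $(2-\delta)^\ell\mathsf s^{O(1)}$ for any $\delta>0$. For a randomized control with this cost, rounding $u_0^1$ gives $\#\varphi$ with probability at least $3/4$.*

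*Proof.* See the Appendix.

### 4.3 Near-optimal Control via Sampling

We next show that the norm of $\Gamma$ in Theorem 4.3 matters. Let $u^0$ be the control obtained by applying the linear feedback of [6], computed with $\rho=0$, to the true system. Equivalently, $u^0$ is (6) with $e=e^0$, where $e^0_k$ is the linear function of $\mathbf y_k$ that Theorem 4.1 gives for $\Gamma=0$.

**Lemma 4.1.** *Under (3) and (4) with $\|\Gamma\|<1$,*

$$
J(u^0)\le\frac{V}{1-\|\Gamma\|^2}.
$$

*For each such $\Gamma$, no smaller constant is valid for all systems.*

*Proof.* See the Appendix.

The bound does not depend on the horizon, the lags or the coefficients. It therefore controls the variance of a Monte Carlo correction to $u^0$ relative to $V$, however small $V$ may be. In the next theorem, a *real operation* is an arithmetic operation, a comparison, a square root, or a uniform or standard normal random draw.

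**Theorem 4.4.** *Assume (3), (4), $\|\Gamma\|<1$ and deterministic initial values, and let $0<\varepsilon\le1$. A randomized algorithm constructs a randomized control $u$ such that, with probability at least $3/4$ over the construction,*

$$
J(u)\le(1+\varepsilon)V.
$$

*Constructing $u$ and running it over the whole horizon take*

$$
\frac{(N+n+m)^{O(1)}}{\varepsilon\,(1-\|\Gamma\|^2)}
$$

*real operations, whatever the backlog.*

*Proof.* See the Appendix.

## 5 An Example

The difficulty is already present in the asset-liability model of [6, Section 5], once the liability is made random.

### 5.1 Example Setting

A fund holds cash and one risky asset with excess return $1+w_k$. It invests the amount $u_k$ in the risky asset. Its wealth and liability are scalars with deterministic initial values, and

$$
x_{k+1}=x_k+(1+w_k)u_k,\qquad y_{k+1}=(f_k+g_kv_k)y_k.
$$

The cost is

$$
J(u)=\sum_{k=0}^{N-1}(2/3)^{N-k-1}\,\mathbb Eu_k^2+\mathbb E(x_N-y_N)^2 .
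$$

The weights are chosen to make the gain on wealth constant.

**Theorem 5.1.** *Let $\beta_0=1$ and $\beta_j=-1/2$ for $j\ge1$. Under (4), the optimal first trade is*

$$
u_0^*=-\frac{x_0}{3}+\frac{y_0}{3}\sum_{|U|=|U'|}\ \prod_{i\notin U}f_i\prod_{i\in U}g_i\prod_{j\in U'}\beta_j\ \operatorname{per}\Gamma_{U,U'},\tag{14}
$$

*where $U,U'\subseteq\{0,\dots,N-1\}$. Computing it exactly is #P-hard, even when $\|\Gamma\|\le1/2$.*

*Proof.* Equation (5) gives

$$
S_k=T_k=(2/3)^{N-k},\quad W_k=\hat W_k=3S_{k+1},\quad L_k=\mathcal C_k=-\tfrac13,\quad \mathcal A_k=\tfrac23 .
$$

In (8) we have $\pi_k=\mathbb E\eta_k$, so $e_k^*=-(a_k+b_k)/W_k$. Also $\eta_1=-\mathbb E_1[y_N\prod_{j\ge1}(2-w_j)/3]$. Hence

$$
e_0^*=\tfrac13\,\mathbb E\Big[y_N\prod_{j=0}^{N-1}(1+\beta_jw_j)\Big],
$$

and (14) follows from (10).

Given an $r\times r$ 0–1 matrix $\Delta$, take $N=2r+1$, $x_0=0$ and $y_0=1$. Let $\gamma_{r+i,j}=\Delta_{ij}/(2r)$ for $1\le i,j\le r$, with all other entries zero, so that $\|\Gamma\|\le1/2$. Let $(f_k,g_k)=(1,0)$ for $k\le r$ and $(f_k,g_k)=(0,1)$ for $k>r$. Then $u_0^*=\frac13(-4r)^{-r}\operatorname{per}\Delta$. $\square$

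### 5.2 Numerical Results

Take $N=3$, $f_k=g_k=1$, and noise (13) with $\ell=1$ and $\rho=\sigma=1/2$. The second blocks in (11) vanish, and the first blocks are

$$
P_2(\emptyset)=-\tfrac12,\quad P_2(\{2\})=-\tfrac23,\quad P_1(\emptyset)=-\tfrac5{36},\quad P_1(\{1\})=-\tfrac29 .
$$

The forecasts are $h_1=\mathbb E_1v_1=(2w_0-v_0)/3$ and $h_2=\mathbb E_2v_2=(4w_1-3v_1+3h_1)/5$. The optimal strategy is

$$
u_0^*=-\tfrac13x_0+\tfrac{23}{96}y_0,\qquad
u_1^*=-\tfrac13x_1+\big(\tfrac{13}{24}+\tfrac5{12}h_1\big)y_1,\qquad
u_2^*=-\tfrac13x_2+\big(\tfrac12+\tfrac13h_2\big)y_2 .
$$

If the lag is ignored, the three liability gains become $9/32$, $3/8$ and $1/2$. For $x_0=3/4$ and $y_0=1$, the fund would then buy $1/32$, whereas it should sell short $1/96$.

## 6 Conclusion

For Gaussian noise with a lagging liability, and under the definiteness condition, the solution of [6] extends with $2^\ell$ linear matrix equations. Under SETH, the base $2$ is optimal. Near-optimal control is #P-hard at $\|\Gamma\|=1$. When $\|\Gamma\|$ is bounded away from one and the initial values are deterministic, it has a polynomial sampling scheme in the real-number model. We have not treated liabilities that lead the asset, for which $w_k$ becomes predictable and (5) no longer applies. It also remains open whether the sampling scheme can be made deterministic.

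## Appendix

### Proof of Theorem 4.1

Let $U\subseteq\{k,\dots,N-1\}$. If $U$ contains an index $i\notin I_k$, then $v_i$ is independent of $\mathcal F_k$ and the other $v_j$ jointly. Thus $h_k(U)=0$ unless $U\subseteq I_k$. Since $w_k$ is independent of $\mathcal F_k$, Gaussian integration by parts gives

$$
\mathbb E_k[w_kv_U]=\sum_{i\in U}\gamma_{ik}\,h_k(U\setminus\{i\}).\tag{15}
$$

We claim that $\eta_k=\sum_{U\subseteq I_k}h_k(U)P_k(U)\mathbf y_k$. This holds for $k=N$. If it holds for $k+1$, the equation for $\mathbf y_{k+1}$ gives

$$
\eta_{k+1}=\sum_{U\subseteq\{k,\dots,N-1\}}M_k(U)\,\mathbf y_k\,\mathbb E_{k+1}v_U .
$$

Conditioning on $\mathcal F_k$ and using (15) yields (12). Then (8) and (11) give the claim for $k$. For nonempty $U$ we have $\mathbb E[h_k(U)\mathbf y_k]=\mathbb E[v_U\mathbf y_k]=0$, because $\mathbf y_k$ depends only on $\zeta,v_0,\dots,v_{k-1}$. This gives $\mathbb Ea_k$ and $\mathbb Eb_k$. Optimality follows from Proposition 3.1.

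Each period involves at most $2^\ell$ sets $U\subseteq I_k$. The conditional mean $\mu$ and covariance $\Sigma$ of $(v_i)_{i\in I_k}$ are found by linear regression. For any $i\in U$, integration by parts gives

$$
h_k(U)=\mu_i\,h_k(U\setminus\{i\})+\sum_{j\in U\setminus\{i\}}\Sigma_{ij}\,h_k(U\setminus\{i,j\}).
$$

The means $\mathbb Ex_k$ follow from (7). This proves the operation count.

For deterministic initial values, $u_0^*$ requires only (5), (11), and the recursions for $\mathbb E\mathbf y_k$ and $\pi_k$. We have

$$
0\le S_k\le Q_k+A_k^\top S_{k+1}A_k+C_k^\top S_{k+1}C_k,
$$

a similar bound for $T_k$, and $W_k\ge R_k$, $\hat W_k\ge\hat R_k$. Hence all quantities in these recursions, including the inverses, have norm at most $2^{\mathsf s^{O(1)}}$. Within a neighbourhood of radius $2^{-\mathsf s^{O(1)}}$ of the exact values, each of the $N$ steps multiplies entrywise errors by at most $2^{\mathsf s^{O(1)}}$. So it suffices to carry $p+\mathsf s^{O(1)}$ binary digits. $\square$

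### Proof of Theorem 4.2

Discard any clause containing both a variable and its negation, and let $\kappa$ clauses remain. Put $\ell=\nu+1$ and $N=(2\kappa+2)\ell+1$. Write the periods $1,\dots,N-1$ as $r\ell+i$, with *round* $0\le r\le2\kappa+1$ and *track* $1\le i\le\ell$. Rescale the noises by

$$
w_{r,i}=\sigma^r\rho^{-r-1}w_{r\ell+i},\qquad v_{r,i}=\rho^r\sigma^{-r}v_{r\ell+i}.
$$

The only nonzero cross-covariances are now $\mathbb E[v_{r,i}w_{r,i}]=\mathbb E[v_{r+1,i}w_{r,i}]=1$.

*Step 1: two polynomials.* For clause $c$, let $O_c$ be the set of variables that it omits and $\mathcal N_c$ the set that it negates. With $r=2c-1$, define

$$
\begin{aligned}
X_c&=\prod_{i\le\nu}w_{r,i}w_{r+1,i}-w_{r,\ell}\prod_{i\in O_c}w_{r,i}w_{r+1,i}\prod_{i\in\mathcal N_c}w_{r+1,i},\\
Y_c&=\prod_{i\le\nu}v_{r,i}v_{r+1,i}+v_{r,\ell}\prod_{i\in O_c}v_{r,i}v_{r+1,i}\prod_{i\in\mathcal N_c}v_{r,i},
\end{aligned}
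$$

and

$$
X=\prod_{i\le\nu}(1+w_{0,i})\prod_{c=1}^\kappa X_c,\qquad Y=\prod_{c=1}^\kappa Y_c\prod_{i\le\nu}(1+v_{2\kappa+1,i}).
$$

*Step 2: $\mathbb E[XY]=\#\varphi$.* Choose one monomial from $X$ and one from $Y$. By (10), the expectation of their product, apart from its sign, counts the perfect matchings that pair each factor $w_{r,i}$ with a factor $v_{r,i}$ or $v_{r+1,i}$.

Let $\alpha_{r,i}=1$ if $w_{r,i}$ is paired with $v_{r+1,i}$, and $\alpha_{r,i}=0$ otherwise. Let $s,t\in\{0,1\}$ be the exponents of $w_{r,i}$ and $v_{r,i}$. The matchings correspond bijectively to the 0–1 arrays that satisfy, at each $(r,i)$,

$$
\alpha_{r,i}=\alpha_{r-1,i}\ \text{ if }s=t=1,\qquad(\alpha_{r-1,i},\alpha_{r,i})=(t,s)\ \text{ otherwise}.\tag{16}
$$

Track $\ell$ has no factors in even rounds, so $\alpha$ vanishes on it. Its two exponents in round $2c-1$ must therefore agree. Thus either the first terms of both $X_c$ and $Y_c$ are chosen, or the second terms of both.

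Round $0$ creates each assignment $(\alpha_{0,i})_{i\le\nu}$ exactly once. In the two rounds of clause $c$, the first terms pass the assignment on unchanged, with weight $1$. By (16), the second terms act as follows:

- An omitted variable is passed on unchanged.
- A variable occurring positively must equal $0$, and stays $0$.
- A negated variable must equal $1$. It becomes $0$ and is then restored to $1$.

So the second terms pass on exactly the assignments that falsify the clause, with weight $-1$. The last round accepts each assignment exactly once. Hence

$$
\mathbb E[XY]=\sum_{\alpha\in\{0,1\}^\nu}\prod_{c=1}^\kappa\big(1-\mathbf 1_{\{\alpha\text{ falsifies }c\}}\big)=\#\varphi .
$$

*Step 3: realization by (1).* Each of $X$ and $Y$ is a product of binomials in disjoint time windows. Within a window, use diagonal $2\times2$ matrices whose entries are $1$ or the current rescaled noise, so that the two coordinates accumulate the two monomials. Multiply the first matrix on the right by $\left(\begin{smallmatrix}1&0\\1&0\end{smallmatrix}\right)$, and the last on the left by $\left(\begin{smallmatrix}1&\pm1\\0&0\end{smallmatrix}\right)$. The window then multiplies $(1,0)^\top$ by the binomial. Use the identity outside the windows. Each matrix is affine in the current noise, so this defines $A_k,C_k,F_k,G_k$, with polynomial bit length.

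Let $\zeta^x=0$ and $\zeta^y=B_0=(1,0)^\top$. Let $Q_N=I$ and $R_k=1$, and set all remaining data to zero. Then

$$
J(u)=\sum_k\mathbb Eu_k^2+\mathbb E(u_0X-Y)^2 .
$$

Since $u_0$ is deterministic, $u_0^*=\#\varphi/c_\varphi$ with $c_\varphi=1+\mathbb EX^2$. The binomials in $X$ are independent, so $c_\varphi$ is computable in polynomial time.

An approximation of $u_0^*$ to within $1/(4c_\varphi)$ determines $\#\varphi$, and this needs only polynomially many digits. As $\ell=\nu+1$, both consequences follow. $\square$

### Proof of Theorem 4.3

Let $\varphi$ have $\kappa\ge2$ clauses, repeating one if necessary. Put $\tau=\nu\kappa$ and $N=8\tau+6$. For $1\le t\le\tau$, *block* $t$ consists of periods $2t-1$ and $2t$. Set

$$
v_{2t}=w_{2t}\quad(1\le t\le\tau),\qquad v_{2(t+\nu)-1}=w_{2t-1}\quad(1\le t\le\tau-\nu),
$$

and let the other $v_i$ be fresh independent standard normals. Then (4) holds with $\|\Gamma\|=1$. Each $I_k$ consists of odd numbers in $[k,k+2\nu)$, so $\ell\le\nu$. The weights are those in (ii). In each of the last $6\tau+5$ periods, both states are simply doubled.

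*Step 1: the liability.* Write $t=(c-1)\nu+i$ with $1\le i\le\nu$. For $b\in\{0,1\}$, let $H_t^b=\left(\begin{smallmatrix}0&0\\1&1\end{smallmatrix}\right)$ if giving variable $i$ the value $b$ satisfies clause $c$, and $H_t^b=I$ otherwise. If $i=\nu$, multiply this matrix on the left by $\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$. The $\nu$ matrices of a clause thus send $(1,0)^\top$ to itself if the chosen bits satisfy the clause, and to zero otherwise.

Let $p_t=v_{2t-1}$ for $t>\nu$, and $p_t=1$ otherwise. Let $q_t=v_{2t}$ for $t\le\tau-\nu$, and $q_t=1$ otherwise. Write $y=(y',y'')\in\mathbb R^2\times\mathbb R^2$, with $y_0=y_1=(1,0,0,0)^\top$. The two periods of block $t$ apply the maps

$$
(y',y'')\mapsto(y',p_ty'),\qquad (y',y'')\mapsto(H_t^0y'+q_tH_t^1y'',\,0).
$$

Hence $y_{2\tau+1}=(Y,0,0,0)^\top$, where

$$
Y=\sum_{b\in\{0,1\}^\tau}\chi(b)\prod_{t\le\tau-\nu}w_{2t}^{\,b_t}\,w_{2t-1}^{\,b_{t+\nu}} .
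$$

Here $\chi(b)=1$ if, for every $c$, the $c$-th group of $\nu$ bits satisfies clause $c$. Otherwise $\chi(b)=0$.

*Step 2: the asset.* Only the coordinates $x^1,x^2$ are used. Let $x_0=0$ and $x_1=(u_0^1,0,0,0)^\top$. In block $t$, with $k=2t-1$, let

$$
\begin{aligned}
x^1_{k+1}&=x^1_k-u^3_k+u^1_kw_k,& x^2_{k+1}&=u^2_k+u^3_kw_k,\\
x^1_{k+2}&=x^1_{k+1}+x^2_{k+1}w_{k+1},& x^2_{k+2}&=0,
\end{aligned}
$$

where superscripts denote coordinates. Thus

$$
x^1_{k+2}-x^1_k=u_k^1w_k+u_k^2w_{k+1}+u_k^3(w_kw_{k+1}-1).\tag{17}
$$

Properties (i) and (ii) now hold.

*Step 3: an upper bound on $V$.* The liability can be replicated. Put $\Pi_\tau=Y$. Given $\Pi_t$, which is affine in each of $w_1,\dots,w_{2t}$, write

$$
\Pi_t=c_0+c_1w_{2t-1}+c_2w_{2t}+c_3w_{2t-1}w_{2t},
$$

with coefficients depending on earlier noise. Set $u_{2t-1}=(c_1,c_2,c_3)^\top$ and $\Pi_{t-1}=c_0+c_3$. Finally set $u_0=(\Pi_0,0,0)^\top$ and all other controls to zero. By (17), $x^1_{2t+1}=\Pi_t$ for every $t$, so $x_N=y_N$.

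The sum of the absolute values of the coefficients of $\Pi_t$ is at most $2^\tau$, and distinct monomials are orthonormal. Therefore

$$
V\le(\tau+1)4^\tau\le8^\tau.
$$

*Step 4: a lower bound on $J$.* Let $\Lambda=\prod_{t\le\tau}(1+w_{2t-1}w_{2t})$, so that $\mathbb E\Lambda^2=2^\tau$. For $b,b'\in\{0,1\}$,

$$
\mathbb E\big[(1+w_{2t-1}w_{2t})\,w_{2t-1}^{\,b}\,w_{2t}^{\,b'}\big]=\mathbf 1_{\{b=b'\}}.\tag{18}
$$

Thus $\mathbb E[\Lambda Y]$ counts the strings with $\chi(b)=1$ whose $\kappa$ groups coincide. That is, $\mathbb E[\Lambda Y]=\#\varphi$.

Take any admissible control. The asset noises from block $t$ onward are independent of $\mathcal F_{2t-1}$. By (18), each increment (17) is therefore orthogonal to $\Lambda$. Hence $\mathbb E[\Lambda(x^1_{2\tau+1}-Y)]=u_0^1-\#\varphi$. For a randomized control, this holds conditionally on the seed. The Cauchy–Schwarz inequality gives

$$
J(u)\ge4^{6\tau+5}\,\mathbb E(x^1_{2\tau+1}-Y)^2\ge2^{11\tau+10}\,\mathbb E(u_0^1-\#\varphi)^2 .
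$$

Since $2^NV\le2^{11\tau+6}$, property (iii) follows. The consequences follow by rounding $u_0^1$, together with Markov's inequality in the randomized case. $\square$

### Proof of Lemma 4.1

Let $Z(u)$ be the random vector that stacks, over all $k$,

$$
Q_k^{1/2}(\tilde x_k-\tilde y_k),\quad\hat Q_k^{1/2}\mathbb E(x_k-y_k),\quad R_k^{1/2}\tilde u_k,\quad\hat R_k^{1/2}\mathbb Eu_k .
$$

Then $J(u)=\|Z(u)\|^2$ in $L^2$. Write $Z^0=Z(u^0)$. We shall find two orthogonal directions along which no control can change $Z(u)$.

*Step 1: a larger filtration.* Let $\lambda=(1-\|\Gamma\|^2)^{1/2}$. The noise can be realized as

$$
v=\Gamma w+g+\lambda z,
$$

where $\zeta,w,g,z$ are independent, $z$ is standard normal, and $g$ is centred normal with covariance $\|\Gamma\|^2I-\Gamma\Gamma^\top$. Put $\mathcal G_k=\sigma(\zeta,g,w_j,z_j:j<k)$. Since $\Gamma$ is lower triangular, $\mathcal F_k\subseteq\mathcal G_k$.

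The differences $Z(u)-Z(u')$, over $\mathcal G$-adapted controls, form a linear space $\mathcal R$ that does not depend on the process being tracked. For any such process, the vector $Z$ of its optimal control is orthogonal to $\mathcal R$.

*Step 2: two auxiliary liabilities.* Consider

$$
y'_0=\zeta^y,\qquad y'_{k+1}=F_ky'_k+\bar F_k\mathbb Ey'_k+\xi_k,
$$

with centred, square-integrable, $\mathcal G_{k+1}$-measurable inputs $\xi_k$. Apply the feedback that defines $u^0$, with $y'$ in place of $y$. The means do not depend on $\xi$. By linearity of (7), the resulting vector $Z$ has the form

$$
Z_*+\sum_iH_i\xi_i,
$$

where $Z_*$ is a function of $(\zeta,w)$ and $H_i$ is a matrix polynomial in $(w_j)_{j>i}$.

Suppose that $\mathbb E[\xi_k|\mathcal G_k]=\mathbb E[w_k\xi_k|\mathcal G_k]=0$ for all $k$. Backward induction in (8) then gives $b_k=0$ and the same gains as for $\Gamma=0$. So this feedback is optimal for $y'$.

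Put $f_i=G_iy_i+\bar G_i\mathbb Ey_i$, using the true liability, and $\Psi_i=H_if_i$. The choices $\xi_i=0$ and $\xi_i=f_iz_i$ both satisfy the above condition. Hence

$$
Z_*\perp\mathcal R,\qquad \Phi:=\sum_iz_i\Psi_i\perp\mathcal R.\tag{19}
$$

The true liability corresponds to $\xi_i=f_iv_i$. Thus $Z^0=Z_*+\Xi$, where $\Xi=\sum_iv_i\Psi_i$.

*Step 3: inner products.* The variable $z_i$ is independent of $\zeta$, $w$, $g$ and $(z_j)_{j<i}$ jointly. Therefore

$$
\langle Z_*,\Phi\rangle=0,\qquad\|\Phi\|^2=\sum_i\|\Psi_i\|^2,\qquad\langle v_j\Psi_j,z_i\Psi_i\rangle=0\quad(j<i).
$$

Let $\mathcal H_i$ be generated by $\zeta$, $(v_r)_{r\ne i}$ and $(w_r)_{r>i}$. All the relevant covariances vanish, so the pair $(v_i,z_i)$ is independent of $\mathcal H_i$. The vector $\Psi_i$ is $\mathcal H_i$-measurable. For $j\ge i$, the vector $v_j\Psi_j$ is affine in $v_i$ with $\mathcal H_i$-measurable coefficients. Since $\mathbb E[z_iv_i]=\lambda\,\mathbb Ev_i^2$, we obtain

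$$
\langle v_j\Psi_j,z_i\Psi_i\rangle=\lambda\langle v_j\Psi_j,v_i\Psi_i\rangle\quad(j\ge i),\qquad\|v_i\Psi_i\|=\|\Psi_i\| .
$$

Summing over $i$ and $j$,

$$
\langle Z^0,\Phi\rangle=\lambda\sum_{j\ge i}\langle v_j\Psi_j,v_i\Psi_i\rangle=\frac\lambda2\big(\|\Xi\|^2+\|\Phi\|^2\big)\ge\lambda\|\Xi\|\,\|\Phi\| .\tag{20}
$$

*Step 4: the bound.* If $\Phi=0$, then $\Xi=0$, and $u^0$ is optimal by (19). Otherwise, let $\mathcal P$ be the orthogonal projection onto the span of $Z_*$. By (19), every $Z(u)$ has the same components as $Z^0$ along $Z_*$ and $\Phi$. Bessel's inequality and (20) give

$$
J(u)\ge\|\mathcal PZ^0\|^2+\lambda^2\|\Xi\|^2\ge\lambda^2\big(\|\mathcal PZ^0\|^2+\|(I-\mathcal P)\Xi\|^2\big)=\lambda^2J(u^0).
$$

*Step 5: sharpness.* Choose unit vectors $\alpha,\beta$ with $\alpha^\top\Gamma\beta=\|\Gamma\|$. Take $n=2$ and $m=1$, and store $u_0$ and the constant $1$ in the second coordinates of $x$ and $y$. The first coordinates can then accumulate $x_N^1=u_0\,\beta^\top w$ and $y_N^1=\alpha^\top v$. With $Q_N=\operatorname{diag}(1,0)$, $R_k=\delta$ and no other weights,

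$$
J(u^0)=1,\qquad V=1-\frac{\|\Gamma\|^2}{1+\delta}.
$$

Let $\delta\downarrow0$. $\square$

### Proof of Theorem 4.4

We keep the notation $Z(u)$, $Z^0$ and $\lambda$, and return to the filtration $\mathcal F$.

*Step 1: the optimal correction.* Write $e=e^0+d$ and $d^*=e^*-e^0$. By linearity,

$$
Z(u)=Z^0+\sum_k\big(\Theta_k\tilde d_k+\hat\Theta_k\mathbb Ed_k\big).
$$

Here $\Theta_k$ and $\hat\Theta_k$ are the responses of (6) and (7) to a single input $\tilde e_k$ or $\mathbb Ee_k$, with deviations and means treated as separate variables. They are matrix polynomials in $w_k,\dots,w_{N-1}$. By (5),

$$
\mathbb E[\Theta_k^\top\Theta_k]=W_k,\qquad\mathbb E[\hat\Theta_k^\top\hat\Theta_k]=\hat W_k .
$$

Comparing the terms linear in $d$ in $\|Z(u)\|^2$ and in (9) gives

$$
W_k\tilde d_k^*=\mathbb E[\Theta_k^\top Z^0]-\mathbb E_k[\Theta_k^\top Z^0],\qquad\hat W_k\mathbb Ed_k^*=-\mathbb E[\hat\Theta_k^\top Z^0].\tag{21}
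$$

Use a $W_k$-orthonormal basis of $\mathbb R^m$ in the first equation and a $\hat W_k$-orthonormal basis in the second. For a basis vector $c$, put $\theta=\Theta_kc$ or $\theta=\hat\Theta_kc$, respectively. Then $\mathbb E|\theta|^2=1$. The corresponding coordinate of $\tilde d_k^*$ is $\mathbb E[\theta^\top Z^0]-\mathbb E_k[\theta^\top Z^0]$, and that of $\mathbb Ed_k^*$ is $-\mathbb E[\theta^\top Z^0]$.

*Step 2: one sample.* Given the noise before time $k$, proceed as follows.

1. Draw $(w_k,\dots,w_{N-1})$ with density $|\theta|^2$ relative to the standard Gaussian law.
2. Draw $(v_k,\dots,v_{N-1})$ from its conditional law under (4), given $w$ and $v_0,\dots,v_{k-1}$.
3. Evaluate $Z^0$ on this path, and return $\theta^\top Z^0/|\theta|^2$.

The output has conditional mean $\mathbb E_k[\theta^\top Z^0]$. By the Cauchy–Schwarz inequality, its conditional second moment is at most $\mathbb E_k|Z^0|^2$. If the past is also freshly simulated, the output has mean $\mathbb E[\theta^\top Z^0]$. In both cases, the average of $K$ independent samples has mean squared error at most $J(u^0)/K$.

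The first draw can be made exactly, one coordinate at a time. The quantity $\mathbb E[|\theta|^2\mid w_k,\dots,w_j]$ is the cost accumulated so far plus a quadratic form in the current deviation and mean. The matrix of this form is found by a backward linear recursion from (7). So the conditional density of $w_j$, relative to the standard normal law, is proportional to a known nonnegative quadratic $c_0+2c_1w_j+c_2w_j^2$.

To sample it, draw $|w_j|$ as the length of a standard normal vector of dimension $1$ or $3$, with probabilities proportional to $c_0$ and $c_2$. Then choose the positive sign with probability

$$
\frac12+\frac{c_1|w_j|}{c_0+c_2w_j^2}.
$$

Only inner products of $\theta$ and $Z^0$ are needed, so the square roots of the weights are never formed. One sample therefore costs $(N+n+m)^{O(1)}$ real operations.

*Step 3: the control.* Before time $0$, estimate each coordinate of each $\mathbb Ed_k^*$ from $K$ samples. Freeze the resulting vectors $\bar\delta_k$.

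At time $k$, use the seed to estimate each coordinate of $\tilde d_k^*$ as a difference of two averages. The first uses $K$ samples with simulated pasts, and the second uses $K$ samples with the observed past. Call the resulting vector $\delta_k$. Then

$$
\mathbb E\delta_k=0,\qquad\mathbb E|\delta_k-\tilde d_k^*|^2_{W_k}\le2mJ(u^0)/K .
$$

Apply (6) with $e_k=e_k^0+\delta_k+\bar\delta_k$. The mean $\mathbb Ee_k=\mathbb Ee_k^0+\bar\delta_k$ is known exactly, so (7) supplies $\mathbb Ex_k$ and the control can be implemented.

By (9) and Lemma 4.1, the expectation of $J(u)-V$ over the frozen estimates is at most

$$
\frac{3Nm\,J(u^0)}{K}\le\frac{3Nm\,V}{\lambda^2K}.
$$

Take $K=\lceil12Nm/(\varepsilon\lambda^2)\rceil$. Since $J(u)-V\ge0$, Markov's inequality gives $J(u)\le(1+\varepsilon)V$ with probability at least $3/4$. In total, $3NmK$ samples are used. $\square$
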